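\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Which Candidate Weights Can an Electorate Produce? Harmonic Weights and Completely Monotone Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The harmonic weights $(kH_n)^{-1}$ have been proposed as a priori vote shares of the candidates on an open list. They have the form $a_k/(a_1+\dots+a_n)$, with one nonincreasing sequence $(a_k)$ serving for all list lengths. We ask which weights of this form can be produced exactly by voters with fixed rankings of the candidates, simultaneously on the lists drawn from an arbitrarily large pool. If the candidates stand in a fixed order and the weights are to be the shares of the positions on every list, the answer is the completely monotone sequences. These include the harmonic weights, for which we construct an electorate, and the expected ordered shares of every Poisson--Dirichlet distribution with one parameter. If only the sorted shares on every list are prescribed, further solutions appear. We characterize them all, and each differs from a completely monotone sequence in the second term alone. If the shares of the positions are prescribed only on average over the lists of each length, complete monotonicity is still necessary when $a_k=O(1/k)$, but it is not necessary at any slower rate $k^{-s}$, $0<s<1$. Weights with finitely many, but at least three, positive terms cannot be produced in any of these three senses.
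\end{abstract}

\section{Introduction}

\subsection{Motivation}

A rule that weights the candidates on an open list by their anticipated vote shares makes a prediction for every list that a party might field. \citet{SB26} argue for the harmonic rule, which gives the $k$-th of $n$ candidates the share $(kH_n)^{-1}$. They obtain it as an approximation, for the leading positions of a long list, to expected ordered Dirichlet shares with random concentration. As they point out in their Remark on finite lists, the approximation depends on a premise that the harmonic rule also embodies: lengthening the list leaves the ratios between the weights unchanged.

That premise has consequences for the voters. A list from which one candidate withdraws is another list, and it faces the same electorate. If voters keep their opinions of the remaining candidates, the predictions for the two lists are linked, and they may be incompatible.

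Consider, for instance, the rule that divides the vote equally among three candidates, or among all of them if there are fewer. On a list of four, some candidate $c$ receives nothing. When any one rival withdraws, $c$ must receive a third of the vote. Hence, for each of the three rivals, a third of the voters rank that rival first and $c$ second. But then $c$ wins two thirds of the vote against any single rival, where the rule requires one half. No electorate produces this rule. In this paper we ask whether one produces the harmonic rule, and which other rules pass the same test.

\subsection{Contribution}

We consider weights proportional to a nonincreasing sequence $(a_k)$ that does not depend on list length. Voters have fixed but arbitrary rankings, and the pool of potential candidates may be arbitrarily large.

\textbf{First.} When candidates are listed in a fixed order, the weights can be the shares of the positions on every list if and only if $(a_k)$ is completely monotone (Theorem~\ref{thm:position}). In particular, one explicit electorate on each pool yields the harmonic weights exactly, at all positions and for all list lengths. The sparse profiles and mixture weights of \citet{SB26} are completely monotone as well (Proposition~\ref{prop:sparse}).

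\textbf{Second.} We drop the fixed order and prescribe only the sorted shares on every list. Complete monotonicity is then no longer necessary. We give a necessary and sufficient condition, which shows that the only possible departure is a bonus for the runner-up (Theorem~\ref{thm:rank}).

\textbf{Third.} We keep the fixed order but prescribe only the average share of each position over the lists of each length. Here the harmonic rate of decay is critical. Averaging admits no new solutions with $a_k=O(1/k)$, and it admits new solutions of order $k^{-s}$ for every $s\in(0,1)$. For each such $s$ we find a weaker necessary condition and show that its exponent is best possible (Theorem~\ref{thm:average}).

Section~\ref{sec:earlier} describes related work, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:position}--\ref{sec:average} prove the three theorems. Section~\ref{sec:discussion} applies them to existing weights and states what they leave open.

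\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$ and $H_n:=\sum_{k\le n}1/k$, and we use the convention $0^0=1$. The $k$-th largest coordinate of a vector $\mathbf v$ is $v_{(k)}$. For an event $D$, $\E(Z;D)$ stands for $\E(Z\mathbf 1_D)$, and $\delta_0$ is the unit mass at zero. Measures are nonnegative unless called signed.

Let $\nabla c_k:=c_k-c_{k+1}$. A sequence $(c_k)_{k\ge k_0}$ is \emph{completely monotone} if $\nabla^m c_k\ge0$ for all $m\ge0$ and $k\ge k_0$. By Hausdorff's theorem \citep[ch.~III]{Widder41}, this holds if and only if $c_k=\int z^{k-k_0}\,d\nu(z)$ for a finite measure $\nu$ on $[0,1]$, the \emph{representing measure}. Sums, products, and finite pointwise limits of such sequences are completely monotone. A finite signed measure on $[0,1]$ is determined by its moments.

\section{\label{sec:earlier}Existing Results on Choice from Ordered Lists}

Four lines of work bear on our question.

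\emph{Random utility.} Suppose that shares $v(c,S)\ge0$, summing to one over $c\in S$, are given for all nonempty $S\subseteq[N]$. They are the first-choice probabilities of a random ranking if and only if
\begin{equation}\label{eq:BM}
\sum_{S\subseteq T\subseteq[N]}(-1)^{|T\setminus S|}\,v(c,T)\ge0\qquad\text{whenever } c\in S.
\end{equation}
Necessity is due to \citet{BM60} and sufficiency to \citet{Falmagne78}. Random rankings that give equal shares on every subset are the min-wise independent permutations of \citet{BCFM00}.

\emph{Order effects.} \citet{RS06} characterize individuals who choose the first or the last of the best items on a list. In the order-dependent Luce model of \citet{Tserenjigmid21}, choice probabilities are proportional to utilities that vary with position. Our weights are the case in which only position matters.

\emph{Consistent random orders.} Random orders of the integers that are invariant under increasing maps were classified by \citet{JW07}; see also \citet{GO06}. Averages over subsets are the subject of the theory of permutation limits \citep{HKMRS13}. In that setting the position of the favorite is the rank of the concomitant of a sample maximum \citep{DOY77}.

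\emph{Constructions from moment sequences.} The electorate in Theorem~\ref{thm:position} uses known ideas. It is a regenerative composition \citep{GP05}, or equivalently an exchangeable system of exponential shocks \citep{MS09}, with ties broken by list order. It can be read as elimination by aspects \citep{Tversky72}. The improper mixture of Bernoulli trials that arises in the harmonic case also appears in \citet{Gnedin26}.

\begin{remark}
In the constructions just mentioned, complete monotonicity parametrizes an assumed regenerative or exponential structure. Our main task is the converse, in which nothing is assumed about the rankings. Note also that (\ref{eq:BM}) tests fully specified shares. When only sorted shares are prescribed, their assignment to candidates is itself unknown and may differ from list to list. We know of no earlier classification of length-independent weights in any of our three settings.
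\end{remark}

\section{\label{sec:model}Model}

The \emph{pool} of potential candidates is $[N]$, and a \emph{list} is a nonempty subset of it. An \emph{electorate} is a probability distribution on the strict rankings of $[N]$. We assume that:
\begin{enumerate}
\item[(\textbf{B1})] (fixed preferences) on every list, each voter supports the member whom she ranks highest;
\item[(\textbf{B2})] (fixed precedence) the members of a list appear in increasing order.
\end{enumerate}
Let $v_k(S)$ be the share of the $k$-th member of $S$. The sorted shares $v_{(k)}(S)$ do not depend on \textbf{B2}.

\begin{definition}[Arrays and schemes]
An \emph{array} is a sequence of probability vectors $(p^{(n)}_1,\dots,p^{(n)}_n)$, $n\ge1$, called its rows. A \emph{scheme} is a sequence $a_1\ge a_2\ge\dots\ge0$ with $a_1>0$. Its array is $p^{(n)}_k:=a_k/A_n$, where $A_n:=a_1+\dots+a_n$.
\end{definition}

\begin{definition}[Realizability]
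An array is \emph{realizable} in one of the following senses if for every $N$ there is an electorate on $[N]$ that satisfies the corresponding condition for all $1\le k\le n\le N$:
\begin{enumerate}
\item[(i)] \emph{by position}: $v_k(S)=p^{(n)}_k$ for every list $S$ of length $n$;
\item[(ii)] \emph{by rank}: $v_{(k)}(S)=p^{(n)}_k$ for every list $S$ of length $n$;
\item[(iii)] \emph{on average}: $\binom Nn^{-1}\sum_{|S|=n}v_k(S)=p^{(n)}_k$.
\end{enumerate}
A scheme is realizable if its array is.
\end{definition}

\begin{remark}
For schemes, (i) implies both (ii) and (iii). Conditions (i) and (iii) are linear in the electorate, so they also cover expected shares under any prior on electorates.
\end{remark}

\begin{lemma}[Moment representation]\label{lem:moment}
An array is realizable by position if and only if there is a random point $(X,Y)$ of $[0,1]^2$ such that
\begin{equation}\label{eq:moment}
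p^{(n)}_k=\E\left(X^{k-1}Y^{n-k}\right)\qquad\text{for all }1\le k\le n.
\end{equation}
\end{lemma}

\begin{proof}
Put $m(i,j):=p^{(i+j+1)}_{i+1}$. Suppose that $c\in S$ is preceded by $i$ members and $i'$ nonmembers of $S$, and followed by $j$ members and $j'$ nonmembers. The sum in (\ref{eq:BM}) is then $\nabla_1^{i'}\nabla_2^{j'}m(i,j)$, where $\nabla_1$ and $\nabla_2$ act on the first and second argument. Every quadruple of nonnegative integers occurs in some pool. By the theorem of \citet{HS33}, all these differences are nonnegative if and only if $m(i,j)=\int x^iy^j\,d\mu$ for a finite measure $\mu$ on $[0,1]^2$. Its mass is $m(0,0)=1$.
\end{proof}

Call a set of positive integers \emph{thick} if the sum of their reciprocals diverges. By the M\"untz--Sz\'asz theorem \citep[Theorem~15.26]{Rudin87}, the constants and the powers with exponents in a thick set span a dense subspace of $C[0,1]$. Applied to $\sigma-\sigma([0,1])\delta_0$, this gives the following fact.
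\begin{enumerate}
\item[(\textbf{M})] If $\sigma$ is a finite signed measure on $[0,1]$ and $\int y^j\,d\sigma=0$ for all $j$ in a thick set, then the restriction of $\sigma$ to $(0,1]$ is zero.
\end{enumerate}

\begin{lemma}[Factorization]\label{lem:factor}
Assume (\ref{eq:moment}) with $\Pr(Y>0)>0$. Let $(b_k)$ be a scheme such that, for each $k$, the equality $b_1p^{(n)}_k=b_kp^{(n)}_1$ holds for a thick set of $n$. Then $(b_k)$ is completely monotone. If $\nu$ is its representing measure, then conditionally on $Y>0$ the ratio $X/Y$ is independent of $Y$ and has distribution $\nu/b_1$.
\end{lemma}

\begin{proof}
Fix any $k$. The moment of order $n-k$ of the signed measure
\[
D\mapsto\E\left(b_1X^{k-1}-b_kY^{k-1};\,Y\in D\right)
\]
is $b_1p^{(n)}_k-b_kp^{(n)}_1$. By \textbf{M}, this measure vanishes on $(0,1]$. Hence, almost surely on $\{Y>0\}$,
\[
\E\left((X/Y)^{k-1}\mid Y\right)=b_k/b_1\qquad\text{for all }k.
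\]
These moments are at most one. The conditional distribution of $X/Y$ is therefore carried by $[0,1]$ and determined by them, which proves both claims.
\end{proof}

\section{\label{sec:position}Shares by Position}

\begin{theorem}[Realizability by position]\label{thm:position}
A scheme is realizable by position if and only if it is completely monotone.
\end{theorem}

\begin{proof}
If $(a_k)$ is realizable by position, take $(X,Y)$ from Lemma~\ref{lem:moment}. Since $\E(Y)=a_1/A_2>0$, Lemma~\ref{lem:factor} applies with $b_k=a_k$.

Conversely, let $\nu$ represent $(a_k)$, and fix any $N$. Give each nonempty $B\subseteq[N]$ an independent exponential clock with rate
\[
\lambda_B:=\int(1-z)^{|B|-1}z^{N-|B|}\,d\nu(z),
\]
where a clock with rate zero never rings. For any $D\subseteq[N]$ and $c\notin D$, the binomial theorem gives
\begin{equation}\label{eq:rates}
\sum_{B\ni c,\ B\cap D=\emptyset}\lambda_B=\int z^{|D|}\,d\nu(z)=a_{|D|+1}.
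\end{equation}
In particular, every candidate belongs to a set whose clock rings. Let the voter rank candidates by the earliest ringing time of a set containing them, breaking ties in favor of the smaller number.

On a list $S$ of length $n$, she supports the first member of $B\cap S$, where $B$ is the earliest set to ring among those meeting $S$. By (\ref{eq:rates}), the sets that lead to the $k$-th member of $S$ have total rate $a_k$. Thus $v_k(S)=a_k/A_n$.
\end{proof}

\begin{remark}\label{rem:harmonic}
For $a_k=1/k$ the representing measure is Lebesgue measure, and
\[
\lambda_B=\int_0^1u^{|B|}(1-u)^{N-|B|}\,\frac{du}{u}.
\]
One may picture a voter who examines a stream of criteria and supports the first listed candidate to meet the first criterion that anyone on the list meets. Candidates meet a criterion independently with probability $u$, and criteria arrive with the scale-invariant intensity $du/u$. Scale invariance thus yields the harmonic weights exactly, with no lower bound on the prior and no passage to long lists.

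For $N=3$ the electorate can be made of 33 voters, of whom $13,5,4,5,4,2$ hold the rankings $123,132,213,231,312,321$, respectively. The full list divides as $18:9:6$, and every pair as $22:11$.
\end{remark}

The same test applies to the weights that the harmonic rule approximates in \citet{SB26}. With $E_1(x):=\int_x^\infty t^{-1}e^{-t}\,dt$, their sparse profile and mixture weights are
\[
\ell_k(\theta)=\frac{\theta^{k-1}}{(k-1)!}\int_0^\infty E_1(x)^{k-1}e^{-\theta E_1(x)-x}\,dx,
\qquad
g_k(\theta_0)=\int_{\theta_0}^\infty\ell_k(\theta)\,\frac{d\theta}{\theta}.
\]
The former are the expected ordered Poisson--Dirichlet shares, and the latter are finite by Theorem~1 of that paper.

\begin{proposition}[Sparse profiles and mixture weights]\label{prop:sparse}
For all $\theta,\theta_0>0$, the sequences $(\ell_k(\theta))_{k\ge1}$ and $(g_k(\theta_0))_{k\ge1}$ are completely monotone, and hence realizable by position.
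\end{proposition}

\begin{proof}
Let $\chi:(0,\infty)\to(0,\infty)$ be the inverse of $E_1$, so that $\chi'=-\chi e^{\chi}$. By induction, $(-1)^m\chi^{(m)}=P_m(\chi)$, where $P_0(x):=x$ and $P_{m+1}(x):=xe^xP_m'(x)$. Every $P_m$ is entire with nonnegative Taylor coefficients, so $(-1)^m\chi^{(m)}\ge0$. By Bernstein's theorem \citep[ch.~IV]{Widder41}, a function with this property is a Laplace transform: $\chi(t)=\int e^{-rt}\,d\eta(r)$ for a measure $\eta$ on $[0,\infty)$. Substituting $t=E_1(x)$, we obtain
\[
\ell_k(\theta)=\frac{\theta^{k-1}}{(k-1)!}\int_0^\infty t^{k-1}e^{-\theta t}\chi(t)\,dt
=\int\left(\frac{\theta}{\theta+r}\right)^{k-1}\frac{d\eta(r)}{\theta+r}.
\]
This is a mixture of geometric sequences with ratios in $[0,1]$, and so is its integral over $\theta$.
\end{proof}

\section{\label{sec:rank}Shares by Rank}

When only sorted shares are prescribed, a withdrawal may reverse the standing of the remaining candidates. This freedom matters. Two voters with opposite rankings split every list of at least two candidates evenly between two of them. They realize the scheme $(1,1,0,0,\dots)$ by rank, although it is not completely monotone. To describe all such schemes we need one more lemma.

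\begin{lemma}[Reciprocal sums]\label{lem:recip}
If $(a_k)$ is a scheme and $(a_{k+1})_{k\ge1}$ is completely monotone, then so is $(1/A_n)_{n\ge1}$.
\end{lemma}

\begin{proof}
Since $\nabla(f_ng_n)=f_n\nabla g_n+g_{n+1}\nabla f_n$, the sequences with nonnegative differences of orders $0,\dots,m$ are closed under products. If $(1/A_n)$ is such a sequence, then so is
\[
\nabla(1/A_n)=a_{n+1}\cdot\frac1{A_n}\cdot\frac1{A_{n+1}}.
\]
Induction on $m$ completes the proof.
\end{proof}

\begin{theorem}[Realizability by rank]\label{thm:rank}
A scheme $(a_k)$ is realizable by rank if and only if it is completely monotone or satisfies both of the following conditions:
\begin{enumerate}
\item[(a)] for some $d\ge0$, the sequence $(a_1,\,a_2-d,\,a_3,\,a_4,\dots)$ is completely monotone;
\item[(b)] the sequence $\left((a_1-a_{n+1})/A_n\right)_{n\ge2}$ is completely monotone.
\end{enumerate}
Under (a) and (b), the array with rows $(a_2,\dots,a_n,a_1)/A_n$ is realizable by position.
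\end{theorem}

\begin{proof}
For a finite measure $\mu$ on $[0,1]^2$, let $\bar\mu$ be the image of $\mu\otimes du$, with $u\in[0,1]$, under $(x,y,u)\mapsto ux+(1-u)y$. The binomial theorem and the beta integral give
\begin{equation}\label{eq:bar}
\int w^{n-1}\,d\bar\mu(w)=\frac1n\sum_{k=1}^n\int x^{k-1}y^{n-k}\,d\mu.
\end{equation}
In Steps 1--4 we assume that $(a_k)$ is realizable by rank.

\emph{Step 1: reduction to an array realizable by position.} Fix any $M$, and take a realizing electorate on a large pool. Color each list $S$ of length $n\le M$ by the vector $(v_1(S),\dots,v_n(S))$. It is a rearrangement of $(a_1,\dots,a_n)/A_n$, so there are at most $n!$ colors. Apply the theorem of \citet{Ramsey30} successively for $n=1,\dots,M$. If the pool is large enough, it contains $M$ candidates among whom the color of a list depends only on its length.

Restricting the electorate to them, we obtain $M$ rearranged rows that are the shares by position on a pool of size $M$. Deleting a candidate shows that the first $M-1$ rows have the same property on a pool of size $M-1$. Each row has finitely many possible values. By K\H{o}nig's lemma, there is therefore an array $p$, realizable by position, whose $n$-th row is a rearrangement of $(a_1,\dots,a_n)/A_n$ for every $n$. Let $(X,Y)$ represent it as in (\ref{eq:moment}).

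\emph{Step 2: a common pattern for many rows.} Every row is convex, since
\[
p^{(n)}_{k-1}-2p^{(n)}_k+p^{(n)}_{k+1}=\E\left(X^{k-2}Y^{n-k-1}(X-Y)^2\right)\ge0\qquad(1<k<n).
\]
Hence any block of consecutive entries attains its maximum at an end. Dismantle the $n$-th row by repeatedly deleting a largest remaining entry from the left or the right end, and record the ends used as a word $\omega^{(n)}\in\{L,R\}^n$. If both ends qualify, repeat the preceding letter, or use $L$ at the first step. The $j$-th deleted entry is $a_j/A_n$. If $a_j=0$, the $j$-th letter equals the preceding one.

The set of $n$ for which $\omega^{(n)}$ begins with the empty word is thick. If this holds for some finite word, it holds for one of its two extensions by a letter. Thus there is an infinite word $\omega$ each of whose prefixes begins $\omega^{(n)}$ for a thick set of $n$. Reversing all rows interchanges $X$ with $Y$ and $L$ with $R$, so we may assume that $L$ occurs infinitely often in $\omega$.

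Let $b_1\ge b_2\ge\dots$ be the terms $a_j$ with $\omega_j=L$. A letter cannot first occur at an index with $a_j=0$, so $b_1>0$. For each $k$ there is a thick set of $n$ on which both $p^{(n)}_1=b_1/A_n$ and $p^{(n)}_k=b_k/A_n$. In particular, $\Pr(Y>0)>0$. By Lemma~\ref{lem:factor}, $(b_k)$ is completely monotone. If $R$ does not occur in $\omega$, then $(a_k)=(b_k)$ and we are done.

\emph{Step 3: condition (b).} Otherwise, let $r$ be the first term $a_j$ with $\omega_j=R$. On a thick set of $n$ we have $b_1p^{(n)}_n=rp^{(n)}_1$, that is, $b_1\E(X^{n-1})=r\E(Y^{n-1})$. By \textbf{M},
\begin{equation}\label{eq:ends}
b_1\Pr(X\in D)=r\Pr(Y\in D)\qquad\text{for every Borel set }D\subseteq(0,1].
\end{equation}
Put $F_n:=\E(Y^{n-1})/b_1$. For $n\ge2$ and $k\le n$, the independence in Lemma~\ref{lem:factor} gives
\begin{equation}\label{eq:positive}
\E\left(X^{k-1}Y^{n-k};\,Y>0\right)=b_kF_n.
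\end{equation}
Using (\ref{eq:positive}) for $k<n$ and (\ref{eq:ends}) for $k=n$, we find that every row with $n\ge2$ equals
\[
F_n\cdot(b_1,\dots,b_{n-1},r).
\]
Since $\max(b_1,r)=a_1$, comparison of the largest entries gives $F_n=1/A_n$. Thus $(b_1,\dots,b_{n-1},r)$ is a rearrangement of $(a_1,\dots,a_n)$ for every $n\ge2$. It follows that $\min(b_1,r)=a_2$ and that $b_k=a_{k+1}$ for $k\ge2$. Subtracting (\ref{eq:positive}) with $k=n$ from $\E(X^{n-1})=rF_n$, we obtain
\[
\frac{a_1-a_{n+1}}{A_n}=(a_1-r)F_n+\E\left(X^{n-1};\,Y=0\right)\qquad(n\ge2).
\]
Both terms on the right are completely monotone, which proves (b).

\emph{Step 4: condition (a).} Let $\nu$ represent $(b_k)$. Let $W:=UX+(1-U)Y$, where $U$ is uniform on $[0,1]$ and independent of $(X,Y)$. The rows sum to one, so $W$ is uniform by (\ref{eq:bar}). On $\{Y>0\}$ we have $X\le Y$ almost surely by Lemma~\ref{lem:factor}, and hence $W\le Y$. Therefore, for $0<t<1$,
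\[
0<\E(Y^{-t};\,Y>0)\le\E(W^{-t})<\infty.
\]
By (\ref{eq:ends}) and Lemma~\ref{lem:factor},
\begin{align*}
r\,\E(Y^{-t};\,Y>0)=b_1\E(X^{-t};\,X>0)&\ge b_1\E(X^{-t};\,X>0,\,Y>0)\\
&=\E(Y^{-t};\,Y>0)\int_{(0,1]}z^{-t}\,d\nu.
\end{align*}
Cancelling and letting $t\uparrow1$ gives $K:=\int_{(0,1]}z^{-1}\,d\nu\le r\le a_1$. Consequently, $\nu((0,1])\le\min(b_1,r)=a_2$. Put $d:=a_2-\nu((0,1])$. The measure
\[
z^{-1}\mathbf 1_{(0,1]}(z)\,d\nu(z)+(a_1-K)\delta_0
\]
has moments $a_1,\,a_2-d,\,a_3,\dots$, which proves (a).

\emph{Step 5: sufficiency.} Completely monotone schemes are covered by Theorem~\ref{thm:position}, so assume (a) and (b). By (a), the sequence $(a_{k+1})_{k\ge1}$ is completely monotone, since restoring $d$ to its first term adds an atom at zero. Let $\nu$ now denote its representing measure. By Lemma~\ref{lem:recip}, $(1/A_n)_{n\ge1}$ has a representing measure $\rho$.

Let $\tau$ be $a_1\rho$ minus the image of $\nu\otimes\rho$ under $(z,t)\mapsto zt$. Then
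\[
\int x^{n-1}\,d\tau=\frac{a_1-a_{n+1}}{A_n}.
\]
By (b), the signed measure $x\,d\tau(x)$ has the moments of a nonnegative measure. Hence $\tau$ is nonnegative on $(0,1]$.

Let $\mu$ be the image of $\nu\otimes(\rho|_{(0,1]})$ under $(z,t)\mapsto(zt,t)$ plus the image of $\tau|_{(0,1]}$ under $x\mapsto(x,0)$. For $n\ge2$,
\[
\int x^{k-1}y^{n-k}\,d\mu=
\begin{cases}a_{k+1}/A_n&\text{if }k<n,\\ a_1/A_n&\text{if }k=n.\end{cases}
\]
By (\ref{eq:bar}) and \textbf{M}, $\bar\mu$ agrees with Lebesgue measure on $(0,1]$. It has no atom at zero, because $\mu$ has none at the origin. Thus $\mu$ has mass one. By Lemma~\ref{lem:moment}, the stated array is realizable by position, and so the scheme is realizable by rank.
\end{proof}

\begin{remark}
Every scheme $(a_1,a_2,c,c,c,\dots)$ satisfies (a) with $d=a_2-c$, and (b) by Lemma~\ref{lem:recip}. It is completely monotone only if $a_2=c$, because $a_3=a_4$ confines a representing measure to $\{0,1\}$. There are also strictly decreasing exceptions. The scheme $(6,4,1,\frac12,\frac14,\dots)$ is not even convex, yet (a) holds with $d=2$, and the sequence in (b) is identically $\frac12$.
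\end{remark}

\section{\label{sec:average}Shares on the Average List}

A priori weights need not be right for each list separately. We now require only that they be right for a list drawn uniformly from those of a given length. The following counterpart of Lemma~\ref{lem:moment} is proved by arguments familiar from permutation limits \citep[cf.][]{HKMRS13,JR24}.

\begin{lemma}[Representation of average shares]\label{lem:average}
An array is realizable on average if and only if there are random variables $X,Y\ge0$ with $X+Y\le1$ such that
\begin{equation}\label{eq:average}
p^{(n)}_k=\frac{n!}{(k-1)!\,(n-k)!}\,\E\left(X^{k-1}Y^{n-k}\right)\qquad\text{for all }1\le k\le n.
\end{equation}
\end{lemma}

\begin{proof}
Given an electorate on $[N]$, draw a ranking and, independently, a uniform candidate $c$. Among the candidates ranked below $c$, let $I$ have smaller numbers than $c$ and $J$ larger ones. Counting the lists on which $c$ stands $k$-th and receives the vote, we obtain
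\begin{equation}\label{eq:count}
\binom Nn^{-1}\sum_{|S|=n}v_k(S)=N\binom Nn^{-1}\E\left(\binom I{k-1}\binom J{n-k}\right).
\end{equation}
Since $I+J<N$, any subsequential limit in distribution of $(I/N,J/N)$ proves necessity.

Conversely, summing (\ref{eq:average}) over $k$ gives $\E((X+Y)^{n-1})=1/n$, so $X+Y$ is uniform. Fix any $N$. Given $(X,Y)$, let $I'$ and $J'$ be the first two counts in $N-1$ trials with outcome probabilities $X$, $Y$, and $1-X-Y$. Then $I'+J'$ is uniform on $\{0,\dots,N-1\}$.

Build a ranking from the top. When $m$ candidates remain, draw $i$ independently from the distribution of $I'$ given $I'+J'=m-1$, and place next the remaining candidate with the $(i+1)$-th smallest number. For this electorate, $(I,J)$ is distributed as $(I',J')$. The expectation in (\ref{eq:count}) therefore equals
\[
\frac{(N-1)!}{(k-1)!\,(n-k)!\,(N-n)!}\,\E\left(X^{k-1}Y^{n-k}\right),
\]
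and the average share is $p^{(n)}_k$.
\end{proof}

\begin{theorem}[Realizability on average]\label{thm:average}
\leavevmode
\begin{enumerate}
\item[(i)] Fix any $s\in[0,1]$. If a scheme with $a_k=O(k^{-s})$ is realizable on average, then the sequence
\begin{equation}\label{eq:damped}
\left(\frac{\Gamma(k)}{\Gamma(k+\beta)}\,a_k\right)_{k\ge1}
\end{equation}
is completely monotone for $\beta=1-s$.
\item[(ii)] A scheme with $a_k=O(1/k)$ is realizable on average if and only if it is completely monotone.
\item[(iii)] For every $s\in(0,1)$ there is a scheme with $a_k\sim k^{-s}/\Gamma(1-s)$ that is realizable on average, but for which (\ref{eq:damped}) is not completely monotone for any $\beta\in[0,1-s)$. In particular, the scheme itself is not completely monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\beta:=1-s$, take $(X,Y)$ from Lemma~\ref{lem:average}, and fix any $q\in(0,1)$. Expanding $(1-qY)^{-k-\beta}$ in a binomial series and applying (\ref{eq:average}) to each term gives
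\begin{equation}\label{eq:series}
\E\left(\left(\frac{qX}{1-qY}\right)^{k-1}(1-qY)^{-1-\beta}\right)=\frac{\Gamma(k)\,a_k}{\Gamma(k+\beta)}\,Q_k(q),
\end{equation}
where
\[
Q_k(q):=\sum_{n\ge k}\frac{\Gamma(n+\beta)}{n!\,A_n}\,q^{n-1}.
\]
Because $X+Y\le1$, we have $0\le qX/(1-qY)\le1$. The left-hand side of (\ref{eq:series}) is thus completely monotone in $k$.

Now $\Gamma(n+\beta)/n!\sim n^{-s}$, while $A_n=O(n^{1-s})$ if $s<1$ and $A_n=O(\log n)$ if $s=1$. In both cases $Q_1(q)\to\infty$ as $q\uparrow1$. The difference $Q_1(q)-Q_k(q)$ stays bounded, so $Q_k(q)/Q_1(q)\to1$. Dividing (\ref{eq:series}) by $Q_1(q)$ exhibits (\ref{eq:damped}) as a pointwise limit of completely monotone sequences.

(ii) Necessity is the case $s=1$ of (i), and sufficiency follows from Theorem~\ref{thm:position}.

(iii) We perturb the weights that \citet{SB26} obtain from power priors. Up to a constant, these weights and their partial sums are
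\[
c_k:=\frac{\Gamma(k-s)}{\Gamma(1-s)\Gamma(k)},\qquad
C_n:=\frac{\Gamma(n+1-s)}{\Gamma(2-s)\Gamma(n)}=\frac{n-s}{1-s}\,c_n.
\]
For $\varepsilon\in(0,\frac12]$, define $(a_k)$ through its partial sums $A_n:=(1-\varepsilon2^{-n})C_n$. Then
\begin{equation}\label{eq:perturbed}
a_k=(1-\varepsilon2^{1-k})c_k+\varepsilon2^{-k}C_k=(1+\varepsilon e_k)c_k,
\end{equation}
where $e_k:=2^{-k}\left((k-s)/(1-s)-2\right)$. The terms are positive and have the stated asymptotics. Choose $\varepsilon$ so small that $\varepsilon(|e_k|+|e_{k+1}|)\le s/k$ for all $k$. Since $c_{k+1}/c_k=1-s/k$, the sequence $(a_k)$ is then nonincreasing.

To prove realizability, write
\begin{equation}\label{eq:three}
\frac{(k-1)!\,(n-k)!}{n!}\cdot\frac{a_k}{A_n}
=\frac{a_k}{C_k}\cdot\frac{(n+1-s)C_n}{nA_n}\cdot\int_0^1u^{k-s}(1-u)^{n-k}\,du.
\end{equation}
The first two factors on the right are
\begin{align*}
\frac{a_k}{C_k}&=\varepsilon2^{-k}+(1-s)\int_0^1z^{k-1-s}\left(1-\varepsilon2^{1-s}\mathbf 1_{[0,1/2]}(z)\right)dz,\\
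\frac{(n+1-s)C_n}{nA_n}&=\left(1+\frac{1-s}{n}\right)\sum_{j\ge0}\varepsilon^j2^{-jn}.
\end{align*}
Both are completely monotone. Let $\nu$ and $\rho$ represent them, respectively. The image of $\nu\otimes\rho\otimes u^{1-s}du$ under $(z,t,u)\mapsto(ztu,\,t(1-u))$ is carried by the triangle $x,y\ge0$, $x+y\le1$. The integral of $x^{k-1}y^{n-k}$ against it is (\ref{eq:three}). Taking $k=n=1$ shows that its mass is one, so Lemma~\ref{lem:average} applies.

Finally, fix any $\beta\in[0,1-s)$ and put $\kappa_k:=\Gamma(k)/\Gamma(k+\beta)$. The sequences $(c_k)$ and $(\kappa_k)$ are completely monotone by the beta integral, the latter being constant if $\beta=0$. Suppose that $(\kappa_ka_k)$ is completely monotone too. By (\ref{eq:perturbed}), there is then a finite signed measure $\sigma$ on $[0,1]$ with
\[
2^{-k}\kappa_kC_k=\int z^{k-1}\,d\sigma(z)\qquad(k\ge1).
\]
For $|\zeta|>1$, its transform $\int(\zeta-z)^{-1}\,d\sigma(z)$ equals $\sum_{k\ge1}\kappa_kC_k(2\zeta)^{-k}$. This series converges for $|\zeta|>\frac12$, so the transform has no jump across $(\frac12,\infty)$. By Stieltjes inversion, $\sigma$ is carried by $[0,\frac12]$. Hence $\kappa_kC_k$ is bounded, contradicting $\kappa_kC_k\sim k^{1-s-\beta}/\Gamma(2-s)$.
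\end{proof}

\section{\label{sec:discussion}Discussion}

The premise that ratios between weights do not depend on list length is compatible with fixed preferences, but it restricts the weights severely. The harmonic weights pass all three tests, as do the sparse profiles and the mixture weights when renormalized over the list. For schemes with $a_k=O(1/k)$, being realizable on the average list is equivalent to being realizable by position on every list.

Several alternatives fail. Suppose that a scheme with $a_k=O(1/k)$ is realizable in any of the three senses. By Theorems~\ref{thm:position}--\ref{thm:average}, $(a_k)_{k\ge2}$ is completely monotone, and the Cauchy--Schwarz inequality gives
\[
a_k^2\le a_{k-1}a_{k+1}\qquad\text{for all }k\ge3.
\]
A scheme with finitely many, but at least three, positive terms violates this at its last positive term. This excludes equal or affinely declining weights on a fixed number $m\ge3$ of safe positions, two of the rules reviewed by \citet{SB26}. Decreasing logistic functions of the absolute position are excluded as well, being strictly log-concave. Such weights may still be reasonable measures of the prospect of winning a seat.

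The results have three limitations. First, realizability does not single out the harmonic weights. Every nonzero representing measure is admissible, and the choice in Remark~\ref{rem:harmonic} remains an assumption. Second, the impossibility statements concern sufficiently large pools, and we give no general bound on the size at which a scheme first fails. Third, two classification problems remain open. For schemes decaying more slowly than $1/k$, Theorem~\ref{thm:average}(i) is a necessary condition only. Moreover, we have relaxed realizability by position in two separate ways, by sorting and by averaging. One may also sort the shares on each list and then average, as an expected-share profile does. Every scheme of Theorem~\ref{thm:rank}, including the harmonic one, is realizable in that weaker sense, but we have not determined which others are.

\end{document}
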